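# Worst-case local rates of Jacobi-like and Gauss–Seidel-like relative value iteration under predetermined step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anugu, Pang and Sassone introduced a Jacobi-like and a Gauss–Seidel-like relative value iteration (RVI) algorithm for ergodic risk-sensitive control of finite Markov chains, and analyzed them under small step-sizes. We determine how much can be gained from an arbitrary step-size sequence in $[0,1]$ that is fixed in advance. Consider all irreducible models with a unique optimal stationary policy in which the reference state is always reached within $N$ steps, with the other states numbered arbitrarily. Over this class, constant step-sizes cannot guarantee a local exponential rate above order $N^{-2}$. We prove that the best rate a sequence can guarantee is $N^{-3/2+o(1)}$ for the Gauss–Seidel-like algorithm and $N^{-1+o(1)}$ for the Jacobi-like algorithm. In this worst-case sense, Gauss–Seidel updating is polynomially slower. Its exponent $3/2$ is unchanged if $N$ bounds only the mean hitting times of the twisted optimal chain.

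*Keywords.* Ergodic risk-sensitive control, relative value iteration, step-size schedules, lower bounds.

## 1. Introduction

In the ergodic risk-sensitive control (ERSC) problem, one steers a Markov chain so as to minimize the growth rate of an exponential moment of its accumulated cost. Optimal policies are read off from the solution $(h^*,\lambda^*)$ of a Bellman equation. Anugu, Pang and Sassone [2] proposed two RVI algorithms for computing this pair. Each iteration makes a Jacobi or a Gauss–Seidel sweep over $h^k$ and then corrects the cost estimate by
$$\lambda^{k+1}=\lambda^k+\delta^{-1}\gamma_k h^{k+1}(n).$$
Here $n$ is a reference state and $\delta$ is the risk parameter.

The convergence theorem of [2] concerns step-sizes $\gamma_k$ below a small threshold. The experiments there use larger, hand-tuned step-sizes, and their outcome depends on the tuning. We ask what rate such a theorem could guarantee if it were free to prescribe any sequence $\{\gamma_k\}$.

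Say that a sequence has rate $r$ on a model if small initial errors decay like $e^{-rk}$. Consider the irreducible models with a unique optimal stationary policy in which state $n$ is always reached within $N$ steps. The best rate that one sequence can guarantee on all of them is as follows.

| Step-sizes in $[0,1]$ | Jacobi-like | Gauss–Seidel-like |
|---|---|---|
| constant | $O(N^{-2})$ | $O(N^{-2})$ |
| arbitrary, fixed in advance | $N^{-1+o(1)}$ | $N^{-3/2+o(1)}$ |

Our main result is the barrier in the last entry. It holds already for uncontrolled chains with at most $N$ states, and it requires no monotonicity or periodicity of the step-sizes. The order of the Gauss–Seidel sweep is regarded as part of the model.

Near the solution, the cost update is a gradient step with an unknown slope in $[1,N]$ and a delay of up to $N$ iterations. Taking $\sqrt N$ Chebyshev steps, and waiting out the delay after each, costs $N^{3/2}$ iterations. The difficulty is that part of the feedback arrives with no delay. The error after $T$ iterations is therefore a polynomial of degree up to $T$, rather than $T/N$, in the model parameters.

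The Jacobi-like algorithm can exploit the extra degree. A slowly decaying geometric block of step-sizes may spend a long time in the unstable range. We show that, if it is switched off smoothly, its net effect on the cost error is at most polynomial. For the Gauss–Seidel-like algorithm, we construct chains whose feedback grows with the delay. Stability on these chains forces the error polynomial to grow no faster than one of degree $T/N^{1-o(1)}$, and this gives the barrier.

### 1.1. Literature review

RVI is due to White [14]; for a risk-sensitive version see Borkar and Meyn [8]. The algorithms of [2] adapt the risk-neutral iterations of Bertsekas [5]. We know of no earlier bound, for either pair of algorithms, that covers all step-size sequences. Lee and Ryu [12] prove sublinear lower bounds for average cost value iteration, using models that grow with the number of iterations. Zurek and Chen [16] obtain geometric rates for relaxed and restarted Halpern iterations, which are different algorithms.

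Chebyshev step-sizes go back to Young [15]. Step-size acceleration of gradient descent and its limits are studied in [1, 13]. The closest result to ours is that of Arjevani, Shamir and Srebro [3]. For gradient methods with a single fixed delay, they show that the optimal complexity is the delay times the square root of the condition number, and that idling between accelerated steps attains it. Section 4.3 uses this idling. Their lower bound needs all feedback to be delayed, and Theorem 2.2 shows that its analogue is false for the Jacobi-like algorithm.

We also borrow several classical ideas. Section 4.1 follows the principle of the $\cos\pi\rho$ theorem [7], by which a nonconstant entire function of order below $1/2$ is unbounded on every ray. Its partitions are in the spirit of Birman and Solomyak [6]. The product in Section 5.1 was suggested by the factorization of Bertoin and Yor [4], and the cutoff there is Ingham's construction [11].

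### 1.2. Organization of the paper

Section 2 defines the rates and states the results. Section 3 reduces both algorithms to a scalar recursion. Sections 4 and 5 prove the two theorems, and Section 6 concludes. The Appendix proves two complementary propositions.

### 1.3. Notation

We write $\mathbf 1$ for the vector of ones, $\mathbf e_0$ for the sequence $(1,0,0,\dots)$, and $\mathcal T_m$ for the Chebyshev polynomial of degree $m$. A power series $u(w)=\sum_{k\ge0}u_kw^k$ has the submultiplicative norm $\|u\|_1\doteq\sum_k|u_k|$.

## 2. RVI algorithms and their worst-case rates

### 2.1. ERSC problem

A *model* consists of states $1,\dots,n$, compact metric control sets $\mathbb U(i)$, transition probabilities $p(i,j,u)$, costs $c(i,u)\ge0$ and a parameter $\delta>0$. As in [2], $p$ and $c$ are continuous in $u$, and the chain is irreducible under every stationary policy.

By [10, Theorem 3.1], there is a unique $h^*$ with $h^*(n)=0$ that satisfies, together with the optimal ERSC cost $\lambda^*$,
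$$h^*(i)+\delta\lambda^*=\min_{u\in\mathbb U(i)}\Big[\delta c(i,u)+\log\sum_{j=1}^n e^{h^*(j)}p(i,j,u)\Big].\tag{2.1}$$
All models below also satisfy the following condition.

**Assumption 2.1.** For each $i$, the minimizer $v^*(i)$ in (2.1) is unique.

The *twisted chain* has transition probabilities $q(i,j)$ proportional to $e^{h^*(j)}p(i,j,v^*(i))$. Let $\tau\doteq\min\{t\ge1:X_t=n\}$ and $H(i)\doteq\mathbb E^q_i[\tau]$. We consider two classes:

- $\mathfrak A_N$ consists of the models with $\max_iH(i)\le N$.
- $\mathfrak B_N$ consists of the models with $\tau\le N$ almost surely, from every state and under every stationary policy.

Every model lies in some $\mathfrak A_N$. Twisting preserves supports, so $\mathfrak B_N\subset\mathfrak A_N$.

### 2.2. Algorithms and schedules

Define
$$F_i(h,\lambda)\doteq\min_{u\in\mathbb U(i)}\Big[\delta c(i,u)+\log\Big(p(i,n,u)+\sum_{j<n}e^{h(j)}p(i,j,u)\Big)\Big]-\delta\lambda .$$
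Define $G_i(h,\lambda)$ by the same formula, with $h(j)$ replaced by $G_j(h,\lambda)$ for $j<i$. We write $\delta\lambda$ where [2] prints $\lambda$, so that $(h^*,\lambda^*)$ is the fixed point.

The Jacobi-like algorithm (J) sets $h^{k+1}=F(h^k,\lambda^k)$. The Gauss–Seidel-like algorithm (GS) sets $h^{k+1}=G(h^k,\lambda^k)$. Both then set $\lambda^{k+1}=\lambda^k+\delta^{-1}\gamma_kh^{k+1}(n)$.

A *schedule* is a sequence $\{\gamma_k\}_{k\ge0}$ in $[0,1]$. Let $\mathrm{err}_k\doteq\|h^k-h^*\|_\infty+|\lambda^k-\lambda^*|$. A schedule *has rate* $r>0$ on a model if there are $C_0,\varepsilon_0>0$ such that
$$\mathrm{err}_k\le C_0e^{-rk}\,\mathrm{err}_0\quad\text{for all }k,\text{ whenever }\mathrm{err}_0\le\varepsilon_0 .\tag{2.2}$$
Both constants may depend on the model. For a class $\mathfrak C$, let $r_{\rm J}(\mathfrak C)$ and $r_{\rm GS}(\mathfrak C)$ be the suprema of those $r$ for which a single schedule has rate $r$ on every model in $\mathfrak C$.

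### 2.3. Main results

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all large $N$,*
$$\frac{1}{CN^{3/2}\log N}\le r_{\rm GS}(\mathfrak A_N)\le r_{\rm GS}(\mathfrak B_N)\le\frac{\exp\big(C\sqrt{\log N\log\log N}\big)}{N^{3/2}} .$$
*The last bound holds already for the uncontrolled models in $\mathfrak B_N$ with at most $N$ states. The first bound also holds for $r_{\rm J}(\mathfrak A_N)$.*

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all large $N$,*
$$\frac1{CN\log^3N}\le r_{\rm J}(\mathfrak B_N)\le\frac4N .$$

Two elementary facts put these results in context. The first is the benchmark for constant step-sizes. The second shows that $\mathfrak A_N$ cannot be defined through the hitting times of the original chain.

**Proposition 2.1.** *For either algorithm and all large $N$, a constant schedule with rate $r$ on all of $\mathfrak B_N$ satisfies $r\le CN^{-2}$, where $C$ is absolute.*

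**Proposition 2.2.** *There is an uncontrolled three-state chain with costs in $\{0,1\}$ and $\max_i\mathbb E^p_i[\tau]=4$ such that, for every $\delta>0$, no schedule gives either algorithm a rate above $e^{-\delta}/2$.*

*Remark 2.1.* The proofs of the theorems use only the linearization (3.1). The basic risk-neutral iterations of [5] have the same linearization, with $q(i,j)=p(i,j,v^*(i))$. Both theorems therefore hold for them as well.

*Remark 2.2.* Our schedules contain zeros, whereas [2] takes $0<\gamma_k<1$. The zeros can be replaced by a small positive number depending only on $N$. Indeed, these schedules are periodic, and a fixed power of the linearized period map contracts uniformly over the class. Its factors are bounded, and Lipschitz in $\gamma_k$, with constants depending only on $N$.

## 3. Properties of the linearized iteration

### 3.1. Reduction to a scalar recursion

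Let $Q$ be the matrix $q$ with its last column set to zero, and split it as $Q=Q_-+Q_+$. For GS, let $Q_-$ be the strictly lower triangular part. For J, let $Q_-=0$. Put
$$M\doteq(I-Q_-)^{-1}Q_+,\qquad b\doteq(I-Q_-)^{-1}\mathbf 1,\qquad a_j\doteq(M^jb)(n).$$
We call $a=(a_j)_{j\ge0}$ the *profile* of the model.

Since $H=\mathbf 1+QH$, we have $H=b+MH$, with $M\ge0$ and $b\ge\mathbf 1$. On $\mathfrak A_N$, the matrix $M$ therefore contracts the norm $\|x\|_H\doteq\max_i|x(i)|/H(i)$ by the factor $1-1/N$. It follows that $H=\sum_jM^jb$ and
$$\bar a\doteq\sum_ja_j=H(n)\in[1,N].$$

For $|w|\le1$ we have $\sum_jw^jM^jb=\sum_t(Q_-+wQ_+)^t\mathbf 1$. This has three consequences:

- For J, $a_j=\mathbb P^q_n(\tau>j)$.
- For GS, $a_j$ is the $\mathbb P^q_n$-expected number of times $t\in[0,\tau)$ such that exactly $j$ of the first $t$ transitions fail to lower the state's index.
- On $\mathfrak B_N$, $Q^N=0$, and hence $M^N=0$.

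For any summable complex sequence $a$, define $R_k=R_k(a)$ by
$$R_{k+1}=R_k-\gamma_k\sum_{j\ge0}a_jR_{k-j}\quad(k\ge0),\qquad R_k=1\quad(k\le0).$$

**Lemma 3.1.** *In the coordinates $\eta=h-h^*$ and $\mu=\delta(\lambda-\lambda^*)$, iteration $k$ is differentiable at $0$, with derivative*
$$\eta^{k+1}=M\eta^k-\mu_kb,\qquad\mu_{k+1}=\mu_k+\gamma_k\eta^{k+1}(n).\tag{3.1}$$
*Moreover, the following hold.*

*(i) The solution of (3.1) started at $(-H,1)$ has $\mu_k=R_k(a)$.*

*(ii) If a schedule has rate $r$, every solution of (3.1) is $O(e^{-rk})$.*

*(iii) A schedule of period $T$ has rate $r$ if the period map of (3.1) has spectral radius below $e^{-rT}$.*

*Proof.* Assumption 2.1 and Danskin's theorem make $F$ differentiable at the solution, with derivative $Q\eta-\mu\mathbf 1$. For GS, the chain rule gives $\eta^{k+1}=Q_-\eta^{k+1}+Q_+\eta^k-\mu_k\mathbf 1$. This proves (3.1).

For (i), $\eta^0=-\sum_jM^jb$ yields $\eta^{k+1}=-\sum_j\mu_{k-j}M^jb$, where $\mu_l=1$ for $l\le0$. Part (ii) follows by letting the initial error tend to zero in (2.2).

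For (iii), choose a norm in which the linear period map has norm below $e^{-rT}$. Near $0$, the nonlinear period map then shrinks this norm by the factor $e^{-rT}$. Within a period, the error grows by at most a constant factor. ∎

Put $A(t)\doteq\sum_{j<t}a_j$. The increments $d_k\doteq R_{k+1}-R_k$ satisfy
$$d_k=-\gamma_k\Big(\bar a+\sum_{0\le l<k}A(k-l)d_l\Big).\tag{3.2}$$
Iterating this identity gives
$$R_T(a)=1+\sum_{m\ge1}(-1)^m\sum_{0\le k_1<\dots<k_m<T}\bar a\,\gamma_{k_1}\prod_{i=2}^mA(k_i-k_{i-1})\gamma_{k_i}.\tag{3.3}$$

**Lemma 3.2.** *Suppose that $a\ge0$ is supported in $[0,N)$ and that $\bar a\gamma_k\le1/(4N)$ for all $k$. Then $1-2\bar a\gamma_k\le R_{k+1}/R_k\le1-\bar a\gamma_k$ for all $k\ge0$.*

*Proof.* By induction, all earlier ratios lie in $[1-\frac1{2N},1]$. Hence $0<R_k\le R_{k-j}\le2R_k$ for $0\le j<N$. Substitute this in the recursion. ∎

### 3.2. Models with a prescribed profile

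An uncontrolled chain with zero cost has $q=p$, so it suffices to construct chains. For J, every law of $\tau$ on $\{1,\dots,N\}$ occurs in $\mathfrak B_N$: let state $n$ jump to a random point of a deterministic path leading back to $n$. These profiles are nonincreasing. For GS, increasing profiles occur as well.

**Lemma 3.3.** *Let $D,m$ be positive integers with $Dm\le N$. Let $a_j\in[3,m]$ for $j<D$ and $a_j=0$ otherwise. For every $\varepsilon\in(0,1]$, the sequence $(1-\varepsilon)\mathbf e_0+\varepsilon a$ is the GS profile of an uncontrolled model in $\mathfrak B_N$ with $Dm$ states.*

*Proof.* Let $n=Dm$. Divide $\{1,\dots,n-1\}$ into consecutive blocks $B_0<\dots<B_{D-1}$, where $B_0$ has $m-1$ states and the others have $m$. The transitions are as follows.

- Inside a block, the chain moves from $i$ to $i-1$.
- From the lowest state of $B_j$ it enters $B_{j+1}$, or goes to $n$ if $j=D-1$.
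- From $n$ it enters $B_0$ with probability $\varepsilon$, and otherwise stays at $n$.

Each block is entered at its highest or its lowest state. Choose the two probabilities so that the mean number of states visited is $a_0-1$ in $B_0$ and $a_j$ in $B_j$ for $j\ge1$.

These means exceed $1$, so the highest state of each block is reached with positive probability, and the chain is irreducible. No state repeats before time $\tau$, so $\tau\le Dm$. Before time $\tau$, the only transitions that do not lower the index are those from $B_j$ to $B_{j+1}$. The description of the GS profile in Section 3.1 now gives the claim. ∎

### 3.3. Two facts about polynomials

The first fact removes the dependence of $C_0$ on the model.

**Lemma 3.4.** *Let $P_k$ be polynomials of degree at most $k$, and let $I$ be a nondegenerate compact interval. Suppose that $P_k(x)=O(e^{-rk})$ for almost every $x\in I$. Then, for each $r'<r$, we have $\max_I|P_k|\le e^{-r'k}$ for all large $k$.*

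*Proof.* The sets $E_C=\{x\in I:|P_k(x)|\le Ce^{-rk}\text{ for all }k\}$ satisfy $|E_C|\uparrow|I|$ as $C\to\infty$. The Remez inequality [9, Section 5.1] states that
$$\max_I|P_k|\le\mathcal T_k\big(2|I|/|E_C|-1\big)\sup_{E_C}|P_k| .$$
Use $\mathcal T_k(1+s)\le e^{k\sqrt{2s}}$ and take $C$ large. ∎

**Lemma 3.5.** *Let $P$ be a polynomial and $B,\beta\ge0$. Suppose that $|P|\le e^B$ on the disc $|z-z_0|\le K$ and that $|P|\le e^{-\beta}$ on the segment $[z_0,z_0+K]$. Then, for $0<s<K$,*
$$\log|P(z_0-s)|+\beta\le2\sqrt{s/K}\,(B+\beta).$$

*Proof.* The function $\log|P(z_0+K\zeta^2)|+\beta$ is subharmonic in the upper half of the unit disc. It is at most $0$ on the diameter and at most $B+\beta$ on the arc. By the maximum principle, it is at most $(B+\beta)\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$. At $\zeta=\mathrm i\sqrt{s/K}$, this bound equals $(B+\beta)\frac4\pi\arctan\sqrt{s/K}$. ∎

## 4. Proof of Theorem 2.1

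The middle inequality follows from $\mathfrak B_N\subset\mathfrak A_N$. Sections 4.1 and 4.2 prove the last inequality, and Section 4.3 proves the first.

### 4.1. Stability limits the growth of the error polynomial

For large $N$, set
$$\theta\doteq\sqrt{\frac{\log\log N}{\log N}},\quad\kappa\doteq\big\lceil(1000\log N)^{2/\theta}\big\rceil,\quad K\doteq\frac{\kappa^{2+\theta}}4,\quad D\doteq\Big\lfloor\frac{N^{1-\theta}}{2\kappa^3}\Big\rfloor .$$
Then $0<\theta\le1$, $D\ge8$, and
$$2\kappa^3D^{1+\theta}\le N,\qquad D=N\exp\big(-O(\sqrt{\log N\log\log N})\big).\tag{4.1}$$

In Sections 4.1 and 4.2, $a$ denotes the sequence with partial sums $A(t)=\min(t,D)^{1+\theta}$. Thus $a_0=1$, $\bar a=A(D)$, and $1\le a_j\le2D^\theta$ for $j<D$. We use the two families
$$za\quad(3\le z\le3+K),\qquad a^\varepsilon\doteq(1-\varepsilon)\mathbf e_0+3\varepsilon a\quad(0<\varepsilon\le1).\tag{4.2}$$
By (4.1) and Lemma 3.3 with $m=\lceil\kappa^3D^\theta\rceil$, all of these are GS profiles of uncontrolled models in $\mathfrak B_N$ with at most $N$ states.

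Fix a schedule and a horizon $T$, and put $\Phi(x)\doteq R_T(-xa)$. By (3.3), $\Phi$ has nonnegative coefficients, and
$$|R_T(a')|\le\Phi(x)\quad\text{whenever }|a'_j|\le xa_j\text{ for all }j.\tag{4.3}$$

For an interval $I$ of integers, let
$$\Gamma(I)\doteq\sum_{k\in I}\gamma_k,\qquad\ell(I)\doteq\max I-\min I,\qquad W(I)\doteq\Gamma(I)\,\ell(I)^{1+\theta}.$$
Cut $\{0,\dots,T-1\}$ into $\lceil T/D\rceil$ windows of at most $D$ consecutive points. Cut each window, from left to right, into maximal intervals with $W\le1$. This is possible because singletons have $W=0$. Let $\nu$ be the total number of intervals obtained. The next two lemmas show that $\nu$ governs $\Phi$.

**Lemma 4.1.** $\log\Phi(22)\ge(\nu-\lceil T/D\rceil)/4$.

*Proof.* By maximality, the union of two consecutive intervals in a window has $W>1$. Pairing consecutive intervals thus gives at least $(\nu-\lceil T/D\rceil)/2$ disjoint intervals with $W>1$ and $\ell<D$.

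In each of them, the closed left half or the closed right half carries at least half of $\Gamma$. Retain intervals $I_1<\dots<I_m$ for which this is the same side, where $m\ge(\nu-\lceil T/D\rceil)/4$. In the expansion of $\Phi(22)$, keep only the terms of order $m$ in which each $k_i$ lies in that half of $I_i$.

For right halves, $k_i-k_{i-1}\ge\ell(I_i)/2$ for $i\ge2$. For left halves, $k_{i+1}-k_i\ge\ell(I_i)/2$ for $i<m$. In either case, the factor $\bar a=A(D)$ serves for the one remaining interval. Therefore
$$\Phi(22)\ge\prod_{i=1}^m22\,\frac{\Gamma(I_i)}2\Big(\frac{\ell(I_i)}2\Big)^{1+\theta}\ge\Big(\frac{22}8\Big)^m\ge e^m .\qquad∎$$

**Lemma 4.2.** $\log\Phi(2K)\le6\kappa\nu\log N$.

*Proof.* We first refine each of the $\nu$ intervals $I$. For each $1\le i<\kappa$, make a singleton of the first point at which the running sum of the step-sizes in $I$ reaches $i\Gamma(I)/\kappa$. What remains is at most $\kappa$ intervals, each with $\Gamma\le\Gamma(I)/\kappa$. Cut these further at the positions $\min I+i\ell(I)/\kappa$, for $1\le i<\kappa$.

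Altogether this gives at most $3\kappa\nu$ pieces $I'$. Each has $W(I')\le\kappa^{-2-\theta}$, that is, $2KW(I')\le1/2$.

Now consider a term in the expansion of $\Phi(2K)$. If $k_i$ is the first chosen point in its piece $I'$, bound its factor $A(k_i-k_{i-1})$ by $\bar a$. Otherwise, bound this factor by $\ell(I')^{1+\theta}$. The resulting sum factorizes over the pieces, so
$$\Phi(2K)\le\prod_{I'}\Big(1+2K\bar a\,\Gamma(I')\sum_{j\ge0}\big(2KW(I')\big)^j\Big)\le(1+4K\bar aD)^{3\kappa\nu}.$$
Here we used $\Gamma(I')\le D$. By (4.1), $1+4K\bar aD\le N^2$. ∎

The exponent $\theta>0$ makes $\kappa$ much smaller than $\sqrt K$. This is where the increasing profile is used.

**Proposition 4.1.** *If $|R_T(za)|\le1$ for all $z\in[3,3+K]$, then $\log\Phi(22)\le\lceil T/D\rceil/4$.*

*Proof.* By (4.3), $|R_T(za)|\le\Phi(2K)$ on the disc $|z-3|\le K$. Apply Lemma 3.5 with $z_0=3$, $s=25$ and $\beta=0$, and then Lemma 4.2. This gives
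$$\log\Phi(22)\le\frac{10}{\sqrt K}\,6\kappa\nu\log N=120\,\kappa^{-\theta/2}\nu\log N\le\frac\nu8 .$$
Comparison with Lemma 4.1 shows that $\nu\le2\lceil T/D\rceil$. Substituting this in the display proves the claim. ∎

### 4.2. Completing the proof of the barrier

**Proposition 4.2.** *For every schedule and every $T\ge1$, the supremum of $|R_T|$ over the profiles (4.2) is at least $\exp\big(-\lceil T/D\rceil/\sqrt D\big)$.*

*Proof.* The polynomial $z\mapsto R_T(za)$ equals $1$ at $z=0$, so the supremum is positive. Write it as $e^{-\beta}$. We may assume that $\beta>0$, and then Proposition 4.1 applies.

Let $P(\varepsilon)\doteq R_T(a^\varepsilon)$. For complex $|\varepsilon|\le1$ we have $|a^\varepsilon_j|\le5a_j$. Hence, by (4.3),
$$\log|P(\varepsilon)|\le\log\Phi(5)\le\lceil T/D\rceil/4 .$$

Put $s\doteq1/(3\bar a-1)$, so that $s\le1/(2D)\le1/16$. The entries of $a^{-s}$ sum to zero, so $P(-s)=1$ by (3.3). Lemma 3.5 on the unit disc yields
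$$\beta\le2\sqrt s\,\big(\lceil T/D\rceil/4+\beta\big).$$
Since $2\sqrt s\le1/2$, we obtain $\beta\le\sqrt s\,\lceil T/D\rceil\le\lceil T/D\rceil/\sqrt D$. ∎

Suppose now that a schedule has rate $r$ on the models with profiles (4.2), and let $r'<r$. On each family, $R_T$ is a polynomial of degree at most $T$ in the parameter. By Lemmas 3.1 and 3.4, $|R_T|\le e^{-r'T}$ on both families for all large $T$. Proposition 4.2 then gives $r'\le D^{-3/2}$. By (4.1), this proves the last inequality of Theorem 2.1.

### 4.3. A schedule that attains the exponent

The following argument covers both algorithms and every model in $\mathfrak A_N$. Put $\xi\doteq\eta+\mu H$. Then (3.1) becomes
$$\mu_{k+1}=(1-\gamma_k\bar a)\mu_k+\gamma_k(M\xi^k)(n),\qquad\xi^{k+1}=M\xi^k+(\mu_{k+1}-\mu_k)H .$$

A *round* consists of $L=\lceil7N\log N\rceil$ iterations. The last has step-size $\gamma\le1$, and the others have step-size zero. Since $\|M^L\|_H\le N^{-7}$, a round maps $(\xi,\mu)$ to $(\xi',\mu')$ with
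$$|\mu'|\le|1-\gamma\bar a|\,|\mu|+N^{-6}\|\xi\|_H,\qquad\|\xi'\|_H\le N|\mu|+2N^{-6}\|\xi\|_H .$$
It therefore multiplies the norm $|\mu|+N^{-3}\|\xi\|_H$ by at most $|1-\gamma\bar a|+N^{-2}$.

Let $m=\lceil2\sqrt N\rceil$, and write
$$P(x)\doteq\frac{\mathcal T_m\big(\frac{N+1-2x}{N-1}\big)}{\mathcal T_m\big(\frac{N+1}{N-1}\big)}=\prod_{i=1}^m\Big(1-\frac x{x_i}\Big),\qquad1<x_i<N .$$
One period consists of $m$ rounds, with step-sizes $1/x_i$. From $(s+t)^2\le(1+1/m)(s^2+mt^2)$ we get
$$\prod_{i=1}^m\Big(\Big|1-\frac{\bar a}{x_i}\Big|+N^{-2}\Big)\le\prod_{i=1}^m\frac{|x_i-\bar a|+1/N}{x_i}\le\sqrt e\,\Big|P\Big(\bar a+\frac{\mathrm i\sqrt m}N\Big)\Big| .$$

For $s\in[-1,1]$ and real $t$, we have $|\mathcal T_m(s+\mathrm it)|\le e^{m\sqrt{2|t|}}$. The numerator of $P$ at the last point is thus at most $1+o(1)$ in modulus, uniformly in $\bar a\in[1,N]$. The denominator is at least $\frac12e^{2m/\sqrt N}\ge e^4/2$.

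For large $N$, a period therefore shrinks the norm by a factor below $e^{-2}$. Its length is $mL=O(N^{3/2}\log N)$. Lemma 3.1(iii) completes the proof of Theorem 2.1. ∎

## 5. Proof of Theorem 2.2

### 5.1. Tapered geometric blocks

For $0<\alpha\le1/4$, put
$$\rho\doteq e^{-\alpha},\qquad\Lambda\doteq-\log(1-\rho),\qquad\beta\doteq\frac\Lambda{2\alpha},\qquad t_0\doteq\Big\lceil\frac{4\Lambda+3}\alpha\Big\rceil .$$
For each $i\ge0$, take $\lfloor2^{-i}\pi\beta\rfloor$ random variables that are uniform on $\{0,\dots,2^{i+3}-1\}$. Let all of them be independent, and let $Z$ be their sum. Then $Z\le8\pi\beta(1+\log_2(\pi\beta))$.

The *block of height* $g\in(0,1]$ is the deterministic sequence
$$\gamma_k\doteq g\rho^{2k}\,\mathbb P(t_0+Z>k),\qquad k\ge0.\tag{5.1}$$
It vanishes after $O(\alpha^{-1}\log^2(1/\alpha))$ iterations. Let $R_\infty$ denote the final value of $R_k$. The next bound makes no stability assumption on $g$.

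**Proposition 5.1.** *For every Jacobi profile $a$ and every block (5.1),*
$$|R_\infty(a)-1|\le4\bar a\sum_k\gamma_k .$$

*Proof.* **Step 1: the cutoff.** Write $\gamma_k=g\rho^{2k}-g\rho^k\sigma_k$, where $\sigma_k\doteq\rho^k\mathbb P(t_0+Z\le k)$. For $|\omega|\le\pi$ and $\zeta=\rho e^{-\mathrm i\omega}$,
$$\hat\sigma(\omega)\doteq\sum_k\sigma_ke^{-\mathrm ik\omega}=\frac{\mathbb E[\zeta^{t_0+Z}]}{1-\zeta}.$$
We have $|1-\zeta|\ge\max(e^{-\Lambda},|\omega|/2)$.

Suppose that $2^{-i-1}\pi<|\omega|\le2^{-i}\pi$. Each summand $U$ of $Z$ at level $i$ then satisfies
$$|\mathbb E\zeta^U|\le\frac{2}{2^{i+3}|1-\zeta|}\le\frac1e .$$
The other summands satisfy $|\mathbb E\zeta^U|\le1$. Hence
$$|\hat\sigma(\omega)|\le\exp(\Lambda-\alpha t_0+1-\beta|\omega|).\tag{5.2}$$

**Step 2: removing the delay.** Let $\phi(w)\doteq1-\mathbb E^q_n[w^\tau]$. Since $a_j=\mathbb P^q_n(\tau>j)$, we have $\sum_tA(t)w^t=w\phi(w)/(1-w)^2$ for $|w|<1$. Moreover,
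$$-\log\phi(w)=\sum_{t\ge1}l_tw^t,\qquad l_t\ge0,\qquad\sum_tl_t\rho^t\le\Lambda ,$$
where the last bound uses $\tau\ge1$. Define
$$\Pi(w)\doteq\prod_{i\ge1}\phi(\rho^{2i}w)=\exp\Big(-\sum_{t\ge1}\frac{l_t\rho^{2t}}{1-\rho^{2t}}\,w^t\Big).$$
Then $(\phi\Pi)(\rho^2w)=\Pi(w)$. Also $1/\Pi$ has nonnegative coefficients, so $\|1/\Pi\|_1=1/\Pi(1)<\infty$.

Let $d(w)=\sum_kd_kw^k$ and $\gamma(w)=\sum_k\gamma_kw^k$; both are polynomials. Set
$$u(w)\doteq\frac{d(w)}{\Pi(w)},\qquad x(w)\doteq\frac{w\,u(w)}{(1-w)^2},\qquad y(w)\doteq u(w)+g\,x(\rho^2w).$$
Both $\|u\|_1$ and $\|y\|_1$ are finite.

The sum in (3.2) is the $k$th coefficient of $\phi\Pi x$. Insert $\gamma_k=g\rho^{2k}-g\rho^k\sigma_k$ in front of this sum, use Fourier inversion for $\sigma_k$, and divide the resulting series by $\Pi(w)$. This gives
$$y(w)=-\frac{\bar a\,\gamma(w)}{\Pi(w)}+\frac g{2\pi}\int_{-\pi}^\pi\hat\sigma(\omega)\,E_\omega(w)\,x(\rho e^{\mathrm i\omega}w)\,d\omega,\tag{5.3}$$
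where
$$E_\omega(w)\doteq\frac{(\phi\Pi)(\rho e^{\mathrm i\omega}w)}{\Pi(w)}=\exp\Big(\sum_{t\ge1}l_t\,\frac{\rho^{2t}-\rho^te^{\mathrm it\omega}}{1-\rho^{2t}}\,w^t\Big).$$
Since $\rho^{-t}-\rho^t\ge2\alpha t$,
$$\frac{|\rho^{2t}-\rho^te^{\mathrm it\omega}|}{1-\rho^{2t}}\le\frac{\rho^t-\rho^{2t}+\rho^{2t}t|\omega|}{1-\rho^{2t}}\le\rho^t\Big(1+\frac{|\omega|}{2\alpha}\Big).$$
Consequently,
$$\|E_\omega\|_1\le e^{\Lambda+\beta|\omega|}.\tag{5.4}$$

**Step 3: an energy estimate.** Put $g_k\doteq g\rho^{2k}$. In terms of coefficients, the definition of $y$ reads
$$x_{k+1}=(2-g_k)x_k-x_{k-1}+y_k,\qquad x_{-1}=x_0=0 .$$
On $\mathbb R^2$, consider the norms $|\cdot|_k$ given by
$$|(s,s')|_k^2\doteq(s'-s)^2+\frac{g_k}{4-g_k}(s+s')^2=\frac{4}{4-g_k}\big(s^2+s'^2-(2-g_k)ss'\big).$$
The first form shows that they are nonincreasing in $k$. The second shows that $|\cdot|_k$ is preserved by $(s,s')\mapsto(s',(2-g_k)s'-s)$, and that $|(0,y_k)|_k\le2|y_k|$. By induction, $|(x_k,x_{k+1})|_k\le2\sum_{l\le k}|y_l|$. In particular,
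$$|x_{k+1}-x_k|\le2\|y\|_1,\qquad\sum_k\rho^k|x_k|\le2\|y\|_1\sum_kk\rho^k\le2e^{2\Lambda}\|y\|_1 .\tag{5.5}$$

**Step 4: conclusion.** By (5.2), (5.4) and (5.5), the integral term in (5.3) has norm at most $2e^{4\Lambda+1-\alpha t_0}\|y\|_1\le\|y\|_1/2$. Therefore $\|y\|_1\le2\bar a\|\gamma\|_1/\Pi(1)$. Since $u(1)=\lim_k(x_{k+1}-x_k)$, we conclude that
$$|R_\infty-1|=|d(1)|=\Pi(1)|u(1)|\le2\Pi(1)\|y\|_1\le4\bar a\|\gamma\|_1 .\qquad∎$$

### 5.2. Completing the proof of Theorem 2.2

Take $1/\alpha=200N\log^2N$. One period of the schedule runs through the blocks of heights
$$g^{(i)}=\frac{2^{-i}}{4N},\qquad0\le i\le\lceil\log_2N\rceil ,$$
each preceded by $N$ iterations with step-size zero. The length of a period is $O(N\log^5N)$.

Fix a model in $\mathfrak B_N$. Since $M^N=0$, the idle iterations bring (3.1) to the state $\mu\cdot(-H,1)$. By Lemma 3.1(i), block $i$ then multiplies $\mu$ by the corresponding number $R^{(i)}_\infty$. The period map depends on the initial state only through $\mu$, so its spectral radius is $\prod_i|R^{(i)}_\infty|$.

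For $i=\lceil\log_2\bar a\rceil$, we have $1/(8N)<\bar ag^{(i)}\le1/(4N)$. The first $t_0$ step-sizes of this block sum to at least $g^{(i)}/(4\alpha)$. Lemma 3.2 thus gives
$$|R^{(i)}_\infty|\le e^{-1/(32N\alpha)}=e^{-6.25\log^2N}.$$
For large $N$ there are at most $2\log N$ other blocks. By Proposition 5.1, each has $|R^{(i)}_\infty|\le1+(1-\rho^2)^{-1}\le N^2$. The spectral radius is therefore below $e^{-2\log^2N}$. Lemma 3.1(iii) proves the first inequality.

For the second inequality, let $L=\lfloor N/2\rfloor$. Let $\tau$ equal $2L$ with probability $\varepsilon$ and $L$ otherwise. The profile is $1$ on $[0,L)$ and $\varepsilon$ on $[L,2L)$. By the recursion, $R_k$ has degree at most $m_k=\lceil k/(L+1)\rceil$ in $\varepsilon$. It equals $1$ at $\varepsilon=-1$, where the profile sums to zero. The extremal property of Chebyshev polynomials gives
$$\max_{0\le\varepsilon\le1}|R_k|\ge1/\mathcal T_{m_k}(3)\ge e^{-2m_k}.$$
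By Lemmas 3.1 and 3.4, a rate valid on this family is at most $2/(L+1)\le4/N$. ∎

## 6. Concluding remarks

On $\mathfrak B_N$, predetermined step-sizes can improve the worst-case local exponent of the algorithms of [2] to $3/2$ for Gauss–Seidel updating and to $1$ for Jacobi updating, and no further. The Jacobi schedule relies on cancellation. We have not quantified its intermediate errors or its basin of attraction, and we do not propose it as a practical rule.

Several questions remain open. On the larger class $\mathfrak A_N$, our results place the Jacobi exponent only between $1$ and $3/2$. The analysis of both fast schedules uses Assumption 2.1, although the barriers pass to any class containing $\mathfrak B_N$. Finally, the barriers do not cover a sweep order adapted to the model, or step-sizes that react to the iterates, such as the sign-change rule in the experiments of [2].

## References

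1. J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 72, 2025.
2. S. R. Anugu, G. Pang and N. G. Sassone. Jacobi-like relative value iteration algorithms for ergodic risk-sensitive control of Markov chains. arXiv:2607.06863, 2026.
3. Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *Algorithmic Learning Theory*, 2020. arXiv:1806.10188.
4. J. Bertoin and M. Yor. On subordinators, self-similar Markov processes and some factorizations of the exponential variable. *Electron. Commun. Probab.*, 6:95–106, 2001.
5. D. P. Bertsekas. A new value iteration method for the average cost dynamic programming problem. *SIAM J. Control Optim.*, 36(2):742–759, 1998.
6. M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, 2:295–317, 1967.
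7. R. P. Boas. *Entire Functions*. Academic Press, 1954.
8. V. S. Borkar and S. P. Meyn. Risk-sensitive optimal control for Markov decision processes with monotone cost. *Math. Oper. Res.*, 27(1):192–209, 2002.
9. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
10. R. Cavazos-Cadena and E. Fernández-Gaucherand. Risk-sensitive optimal control in communicating average Markov decision chains. In *Modeling Uncertainty*, pages 515–553. Springer, 2002.
11. A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9:29–32, 1934.
12. J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. *ICLR*, 2025. arXiv:2504.09913.
13. J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
14. D. J. White. Dynamic programming, Markov chains, and the method of successive approximations. *J. Math. Anal. Appl.*, 6(3):373–376, 1963.
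15. D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32:243–255, 1953.
16. M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## Appendix A. Proof of Proposition 2.1

Let $\gamma_k\equiv\gamma$, and consider a model in $\mathfrak B_N$. Every nonzero root $z$ of
$$z-1+\gamma\sum_ja_jz^{-j}=0$$
is an eigenvalue of (3.1), with eigenvector $(-(zI-M)^{-1}b,1)$. By Lemma 3.1(ii), a root with $|z|\ge1$ rules out any positive rate. Put $s_L\doteq1-\cos(\pi/L)$.

For J and $0<\omega\le\pi$, the number $e^{\mathrm i\omega}$ is a root exactly when
$$\mathbb E\sin\omega\tau=0\qquad\text{and}\qquad\gamma\,(1-\mathbb E\cos\omega\tau)=2(1-\cos\omega).$$
Let $2\le L<N$ and $\omega\in[\pi/(L+1),\pi/L]$. Exactly one law on $\{L,L+1\}$ satisfies the first condition, and it depends continuously on $\omega$. The resulting $\gamma$ runs continuously from $s_{L+1}$ to $s_L$. Thus every $\gamma\in[s_N,1]$ is excluded.

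For GS, Lemma 3.3 provides the profile equal to $x$ on $[0,L)$, for any $x\in[3,12]$ and $L\le N/12$. It has the root $e^{\mathrm i\pi/L}$ when $x\gamma=s_L$. Since $s_L\le4s_{L+1}$, every $\gamma\in[s_{\lfloor N/12\rfloor}/12,\,2/3]$ is excluded. For $\gamma>2/3$, the profile $3\mathbf e_0$ has the root $1-3\gamma<-1$.

In both cases $\gamma=O(N^{-2})$. The deterministic two-state cycle has $\bar a=2$, and Lemma 3.2 gives $R_k\ge(1-4\gamma)^k$ for it. Hence $r\le-\log(1-4\gamma)=O(N^{-2})$. ∎

## Appendix B. Proof of Proposition 2.2

Let $p(1,2)=p(1,3)=1/2$ and $p(2,1)=p(3,1)=1$. Let the cost be $1$ at state $2$ and $0$ elsewhere. The values of $\mathbb E^p_i[\tau]$ are $3,4,4$. Equation (2.1) gives $h^*(2)=\delta$, so $q_0\doteq q(1,2)=1/(1+e^{-\delta})$.

For both algorithms, (3.1) has $\eta^{k+1}(3)=\eta^{k+1}(2)$. The cost update is therefore the shear $\mu\mapsto\mu+\gamma_k\eta(2)$, which has determinant $1$. For J, the sweep acts on $(\eta(1),\eta(2),\mu)$ by
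$$\eta'(1)=q_0\eta(2)-\mu,\qquad\eta'(2)=\eta(1)-\mu .$$
For GS, it acts on $(\eta(2),\mu)$ by $\eta'(2)=q_0\eta(2)-2\mu$.

In each case (3.1) contains a closed subsystem of dimension at least two whose one-step determinant has modulus $q_0$, whatever the step-size. By Lemma 3.1(ii), a rate $r$ forces $q_0^k=O(e^{-2rk})$. Hence $r\le\frac12\log(1+e^{-\delta})\le e^{-\delta}/2$. ∎
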